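\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\thalb}{\tfrac12}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{\textsc{Dykstra's algorithm for a line and a convex set: stalling, Halpern's iteration, and alternating projections}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bauschke, Burachik, Herman, and Kaya described Dykstra's algorithm for a line and a square. They asked for a version in higher dimensions, and whether the method of alternating projections (MAP) is never slower than Dykstra's algorithm when the limits agree.

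We extend their description to a line and a box of any dimension, finite or infinite. The means of Dykstra's iterates turn out to be exactly Halpern's iterates, and MAP is never slower. For a line and an arbitrary closed convex set in Hilbert space, we determine the error of these means up to absolute constants, and we deduce that the accumulated error of MAP is at most four times that of Dykstra's algorithm. In general, however, the answer to the second question is negative: Dykstra's algorithm may terminate in four steps while MAP converges to the same point arbitrarily slowly.
\end{abstract}

\section{Introduction}

Throughout,
\begin{equation}
\boxed{\text{$X$ is a real Hilbert space}}
\end{equation}
whose inner product and norm are written $\scal{\cdot}{\cdot}$ and $\|\cdot\|$. The data are
\begin{equation}
\boxed{\text{a point $z\in X$ and two closed convex sets $A,B\subseteq X$ that intersect,}}
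\end{equation}
and the point sought is $z^*:=P_{A\cap B}(z)$. Starting from $b_0:=z$ and $p_0:=q_0:=0$, \emph{Dykstra's algorithm} computes, for $n\geq1$,
\begin{subequations}\label{e:dyk}
\begin{align}
a_n&=P_A(b_{n-1}+p_{n-1}),& p_n&=b_{n-1}+p_{n-1}-a_n,\\
b_n&=P_B(a_n+q_{n-1}),& q_n&=a_n+q_{n-1}-b_n.
\end{align}
\end{subequations}
Note that $q_n\in N_B(b_n)$. If $A$ is affine, then $p_n\perp A-A$, and so $a_n=P_Ab_{n-1}$.

\begin{fact}{\rm\bf (Boyle--Dykstra)} {\rm (See \cite{Boyle}.)}
We have $a_n\to z^*$ and $b_n\to z^*$ in norm.
\end{fact}

Omitting the corrections gives the \emph{method of alternating projections (MAP)}:
\begin{equation}
c_0:=z,\qquad c_{2n-1}=P_Ac_{2n-2},\qquad c_{2n}=P_Bc_{2n-1}.
\end{equation}

\begin{fact}{\rm\bf (Bregman)} {\rm (See \cite{Bregman}.)}\label{f:Breg}
The sequence $(c_n)$ has a weak limit, which lies in $A\cap B$.
\end{fact}

This limit may differ from $z^*$. Our point of departure is the following case study.

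\begin{fact}{\rm\bf (Bauschke--Burachik--Herman--Kaya)} {\rm (See \cite[Section~4]{BBHK}.)}\label{f:BBHK}
Let $A$ be a line and $B$ a square in $\RR^2$. Then one of the following occurs: both methods stop at $b_1=z^*$; the methods coincide and do not terminate; or $b_1=\dots=b_n$ is a corner of $B$, for an explicitly given $n$, and Dykstra's algorithm performs MAP steps from $b_{n+1}$ on.
\end{fact}

Three questions are raised in \cite[Section~5]{BBHK}.
\begin{enumerate}[label={\rm(Q\arabic*)}]
\item In which further cases does MAP find $z^*$?
\item Does the analysis of a line and a box extend to higher dimensions?
\item When both methods have the same limit, is MAP never the slower one?
\end{enumerate}

The closest later work known to us is due to Vestini and Kempf \cite{VK}. For Dykstra's algorithm cycling through halfspaces, they compute the length of a stall once it has been detected. Rates of convergence for Dykstra's algorithm are available for polyhedra \cite{DH} and, under a relative interior condition and a genericity assumption, for cone reducible sets \cite{WP}; these are upper bounds. Exact rates for MAP with a line as one of the sets are given in \cite{BDNP,OSW}. Halpern's iteration \cite{Halpern} is a competing method for finding $z^*$. It is compared numerically with Dykstra's algorithm in \cite{Barros,Censor}, and Censor \cite{Censor} remarked that no mathematical link between the two schemes had been found.

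\emph{We prove the following.
(1) For a line and a box of any dimension, the means of Dykstra's iterates are Halpern's iterates. This leads to a full extension of Fact~\ref{f:BBHK} (Theorems~\ref{t:halpern}--\ref{t:stall}).
(2) For a line and an arbitrary closed convex set, the error of these means is given, up to absolute constants, by one scalar equation (Theorem~\ref{t:main}). In particular, MAP is never slower on average, up to a factor $4$. For boxes and for planar sets it is never slower at any step.
(3) The answer to (Q3) is negative for a line and a polytope in $\RR^3$, and no comparison at all survives when the line is replaced by a plane.}

Section~\ref{s:finite} contains the counterexamples. Section~\ref{s:aux} prepares the tools for the case of a line. Boxes are treated in Section~\ref{s:box} and general sets in Section~\ref{s:main}. We close with some questions in Section~\ref{s:conc}.

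For standard facts of convex analysis we refer to \cite{BC}. We write $N_C$ and $d_C$ for the normal cone and the distance function of a set $C$, and $r_+:=\max\{r,0\}$. A bar denotes a mean: $\bar y_n:=\frac1n\sum_{k=1}^ny_k$.

\section{Finite convergence of Dykstra's algorithm}\label{s:finite}

MAP either stops after its first round or never stops \cite{LTT}. Dykstra's algorithm has no such dichotomy, and this is what allows it to win.

\begin{example}{\rm\bf (Dykstra terminates, MAP does not)}\label{ex:R3}
Suppose that $X=\RR^3$, $A=\RR\times\{0\}\times\{0\}$, $z=(84,0,0)$, and that $B$ is the convex hull of $0$ and
\[
y_1=(4,17,-3),\quad y_2=(1,4,2),\quad y_3=(0,0,1),\quad y_4=(1,4,0).
\]
Then $A\cap B=\{0\}$ and $a_n=b_n=0$ for all $n\geq4$, while $c_{2n+1}=(4\cdot17^{1-n},0,0)$ for all $n\geq1$.
\end{example}
\begin{proof}
On $B$, the second coordinate vanishes only on the segment $[0,y_3]$. Hence $A\cap B=\{0\}$. The following table defines three vectors $g_i$ and lists the products $\scal{g_i}{y_j}$:
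\[
\begin{array}{l|rrrr}
 & y_1&y_2&y_3&y_4\\\hline
g_1=(80,-17,3)&22&18&3&12\\
g_2=(83,-21,1)&-28&1&1&-1\\
g_3=(84,-21,0)&-21&0&0&0
\end{array}
\]
Thus $g_i\in N_B(y_i)$ for $i=1,2,3$, and $g_3$ is normal to $B$ at each point of $[0,y_4]$. Since
\[
(84,0,0)=y_1+g_1,\qquad (4,0,0)+g_1=y_2+g_2,\qquad (1,0,0)+g_2=y_3+g_3,
\]
we obtain $(b_i,q_i)=(y_i,g_i)$ for $i=1,2,3$. Then $a_4=0$, $b_4=P_Bg_3=0$, and $q_4=g_3$, and nothing changes afterwards.

As for MAP, $c_2=y_1$ and $c_3=(4,0,0)$. For $0\le s\le 4$ we have $(s,0,0)=\frac{s}{17}y_4+\frac{4s}{357}g_3$, so that
\begin{equation}\label{e:y4}
P_B(s,0,0)=\tfrac{s}{17}\,y_4.
\end{equation}
The formula for $c_{2n+1}$ follows.
\end{proof}

We now couple this example to a very flat epigraph. That such epigraphs slow down MAP is known; see \cite{BDNP}.

\begin{theorem}{\rm\bf (MAP can be arbitrarily slower)}\label{t:slow}
Let $(\varepsilon_n)$ be a sequence of positive numbers tending to $0$. Then there exist a plane $A'$, a closed convex set $B'$, and a starting point in $\RR^5$ such that $A'\cap B'=\{0\}$, both methods converge to $0$, and
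\[
(\forall n\geq4)\;\; a_n=b_n=0,\qquad\text{whereas}\qquad \|c_{2n+1}\|/\varepsilon_n\to+\infty.
\]
\end{theorem}
\begin{proof}
Pick a strictly decreasing sequence $\delta_n\to0$ with $\varepsilon_n/\delta_n\to0$. Set
\[
\gamma_n:=2^{-n-1}\min_{1\le m\leq n}\Big(1-\frac{\delta_{m+1}}{\delta_m}\Big)
\quad\text{and}\quad
f(\xi):=\sum_{n\geq1}\gamma_n\big(|\xi|-\delta_{n+1}\big)_+ .
\]
Then $f$ is convex, $f(0)=0$, $0<f(\xi)\leq|\xi|/2$ for $\xi\neq0$, and
\begin{equation}\label{e:flat}
f(\delta_m)\leq\delta_m\sum_{n\geq m}\gamma_n\leq\delta_m-\delta_{m+1}.
\end{equation}
Let $C\subseteq\RR^2$ be the epigraph of $f$, and let $S(\xi)$ be the first coordinate of $P_C(\xi,0)$. The function $S$ is nondecreasing because $P_C$ is monotone. Moreover, $S(\xi)\geq\xi-f(\xi)$ because $d_C(\xi,0)\le f(\xi)$.

Take $A$, $B$, $z$ from Example~\ref{ex:R3} and put $g:=(46,-11,-1)$. The products $\scal{g}{y_j}$, for $j=1,\dots,4$, are $0,0,-1,2$. Define
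\[
A':=A\times\RR\times\{0\},\qquad B':=\{(x,\xi,\eta)\in B\times C\mid \scal{g}{x}\leq\xi\},
\]
and start at $(z,0,0)$. Clearly $A'\cap B'=\{0\}$, so MAP converges to $0$ by Fact~\ref{f:Breg}. The set $B'$ lies in $B\times\RR^2$ and contains $0$ and $(y_i,0,0)$ for $i=1,2,3$. Hence the vectors $(g_i,0,0)$ are still normals at these points as in Example~\ref{ex:R3}. Dykstra's algorithm therefore runs as before, with two zeros appended.

Let $\xi_n$ be the fourth coordinate of $c_{2n+1}$. The point $(y_3,0,0)\in B\times C$ satisfies the inequality in the definition of $B'$ strictly. So there are Lagrange multipliers $\lambda_n\geq0$ with
\[
c_{2n+2}=P_{B\times C}\big(c_{2n+1}-\lambda_n(g,-1,0)\big),\qquad\text{whence}\qquad \xi_{n+1}=S(\xi_n+\lambda_n).
\]
We have $c_3=(4,0,0,0,0)$. By \eqref{e:y4}, $P_{B\times C}c_3=(\frac4{17}y_4,0,0)\notin B'$. Thus $\lambda_1>0$ and $\xi_2\geq\lambda_1/2>0$. Put $\theta:=\min\{1,\xi_2/\delta_2\}$. If $\xi_n\geq\theta\delta_n$, then the convexity of $f$ and \eqref{e:flat} give
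\[
\xi_{n+1}\geq S(\theta\delta_n)\geq\theta\delta_n-\theta f(\delta_n)\geq\theta\delta_{n+1}.
\]
Therefore $\|c_{2n+1}\|\geq\xi_n\geq\theta\delta_n$ for all $n\geq2$.
\end{proof}

\section{Line and convex set: set up and auxiliary results}\label{s:aux}

In the rest of the paper,
\begin{equation}
\boxed{\text{$A$ is a line and, after a translation, $z^*=0$.}}
\end{equation}
If $b_1=0$, then $a_1\in N_B(0)$ and all later main iterates of both methods vanish. We set this case of rapid finite convergence aside and assume that
\begin{equation}
\boxed{b_1\neq0;\qquad a_1=Re,\ \text{ where } R>0 \text{ and } \|e\|=1;\qquad V:=\{e\}^\perp.}
\end{equation}
By Pythagoras, $P_{A\cap B}(a_1)=z^*=0$. Together with $P_Ba_1\ne0$, this yields
\begin{equation}\label{e:stand}
(\forall s>0)\;\; se\notin B,\qquad\text{and}\qquad e\notin N_B(0).
\end{equation}
We record the positions of the iterates on the line by
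\begin{equation}
\boxed{a_{n+1}=t_ne\quad\text{and}\quad c_{2n+1}=s_ne\qquad(n\geq0).}
\end{equation}
Thus $t_0=s_0=R$, and $|t_n|$ and $|s_n|$ are the errors of the two methods after $n$ rounds. For $n\geq1$, write $b_n=t_ne+v_n$ with $v_n\in V$, and put $w_n:=v_1+\dots+v_n$. Summing \eqref{e:dyk} gives
\begin{equation}\label{e:q}
q_n=n(\bar a_n-\bar b_n)=(R-t_n)e-w_n\in N_B(b_n).
\end{equation}
Finally, define
\begin{equation}
\boxed{T(s):=\scal{P_B(se)}{e}\quad\text{and}\quad\Delta(s):=s-T(s),}
\end{equation}
so that $s_n=T(s_{n-1})$.

\begin{lemma}\label{l:T}
The functions $T$ and $\Delta$ are nondecreasing and nonexpansive, and they vanish at $0$. For $s>0$ we have $0<T(s)<s$. On $\left]0,+\infty\right[$, the quotient $\Delta(s)/s$ is nondecreasing; in particular, $\Delta$ is strictly increasing on $\RR_+$. Moreover, $s_n\downarrow0$, and MAP converges strongly to $z^*$.
\end{lemma}
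\begin{proof}
Both $P_B$ and $\operatorname{Id}-P_B$ are monotone, so $T$ and $\Delta$ are nondecreasing. Their sum is the identity, so they are nonexpansive. They vanish at $0$ because $0\in B$.

Let $s>0$ and $c:=P_B(se)$. By \eqref{e:stand}, $c\neq0$, and $\scal{se-c}{c}\geq0$ gives $sT(s)\geq\|c\|^2>0$. The function $\delta(s):=d_B(se)$ is convex, vanishes at $0$, and is positive for $s>0$. The derivative of $\thalb\delta^2$ is $\Delta$. Hence, for $s>0$, $\delta$ is differentiable and $\Delta(s)/s=(\delta(s)/s)\,\delta'(s)$ is a product of two positive nondecreasing functions.

It follows that $(s_n)$ decreases to a fixed point of $T$ in $\RR_+$, which must be $0$. Also $\|c_{2n}\|\leq s_{n-1}$.
\end{proof}

The last assertion is an elementary contribution to (Q1): for a line, the two methods always have the same limit.

For $n\geq1$, the map $\pi\mapsto T(\pi+(R-\pi)/n)$ is a contraction that sends $[0,R]$ into $\left]0,T(R)\right]$. Its fixed point is the scalar that will govern Dykstra's algorithm:
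\begin{equation}\label{e:pi}
\boxed{\pi_n=T(\rho_n),\quad\text{where}\quad\rho_n:=\pi_n+\frac{R-\pi_n}{n}.}
\end{equation}
Thus
\begin{equation}\label{e:rho}
0<\pi_n\le T(R)<R,\qquad \pi_n<\rho_n\leq R,\qquad\Delta(\rho_n)=\frac{R-\pi_n}{n}.
\end{equation}
The point $\rho_ne$ lies on Browder's curve \cite{Browder}: it solves $y=\frac1na_1+(1-\frac1n)P_AP_By$. Write
\[
x_n:=P_B(\rho_ne)=\pi_ne+u_n,\quad\text{where } u_n\in V.
\]
Then
\begin{equation}\label{e:xn}
n(\rho_ne-x_n)=(R-\pi_n)e-nu_n\in N_B(x_n),
\end{equation}
and testing this normal against $0\in B$ gives
\begin{equation}\label{e:un}
n\|u_n\|^2\leq\pi_n(R-\pi_n).
\end{equation}

\begin{lemma}\label{l:MAP}
Let $n\geq1$. Then the following hold:
\begin{enumerate}
\item $s_n\leq\pi_n$.
\item $\bar s_n\leq2\pi_n$.
\item $\pi_n\leq s_k+(k-1)R/n$ for every $k\geq1$. Consequently, $\pi_n\to0$ and $\rho_n\to0$.
\end{enumerate}
\end{lemma}
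\begin{proof}
Abbreviate $\pi:=\pi_n$ and $\rho:=\rho_n$.

(i): If $s_{n-1}>\rho$, then $R-s_{n-1}=\sum_{j=0}^{n-2}\Delta(s_j)\geq(n-1)\Delta(\rho)=R-\rho$, which is absurd. So $s_{n-1}\leq\rho$ and $s_n\leq T(\rho)=\pi$.

(ii): Put $\theta:=\pi/\rho<1$. If $s\leq\rho$, then $T(s)\leq\pi$. If $s>\rho$, then $T(s)\leq\theta s$ by Lemma~\ref{l:T}, and so $T(s)-\pi\leq\theta(s-\rho)$. In both cases $(T(s)-\pi)_+\leq\theta(s-\pi)_+$. Hence
\[
\sum_{k=1}^n(s_k-\pi)\leq(R-\pi)\sum_{k\geq1}\theta^k=\frac{(R-\pi)\pi}{\rho-\pi}=n\pi .
\]

(iii): We have $T^k\rho\leq T^kR=s_k$ and $\pi-T^k\rho=\sum_{j=1}^{k-1}\Delta(T^j\rho)\leq(k-1)\Delta(\rho)\leq(k-1)R/n$.
\end{proof}

We turn to Dykstra's algorithm. Set $E(x):=\thalb(R-\scal{x}{e})^2$. Suppose that $y=te+v\in B$, where $v\in V$, and that $(R-t)e-w\in N_B(y)$ for some $w\in V$. Since $E$ is convex and $\nabla E(y)=-(R-t)e$, we have
\begin{equation}\label{e:lag}
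(\forall x\in B)\quad E(y)+\scal{w}{y}\leq E(x)+\scal{w}{x}.
\end{equation}
By \eqref{e:q} and \eqref{e:xn}, this applies to $(y,w)=(b_n,w_n)$ and to $(y,w)=(x_n,nu_n)$.

The next lemma rests on the known interpretation of Dykstra's algorithm as a dual method \cite{GM,Han}. Its proof adapts the usual energy argument for the proximal point algorithm; see \cite{Guler}.

\begin{lemma}\label{l:energy}
Let $n\geq1$. Then $\|v_{n+1}\|^2\leq\scal{v_{n+1}}{v_n}$, and
\begin{equation}\label{e:energy}
(\forall x\in B)\quad\sum_{k=1}^nE(b_k)+\thalb\|w_n\|^2+\thalb n^2\|v_n\|^2\leq nE(x)+n\scal{w_n}{x}.
\end{equation}
\end{lemma}
\begin{proof}
Put $D_k:=E(b_k)+\scal{w_k}{v_k}$. Two applications of \eqref{e:lag} give
\begin{align*}
D_k&\leq E(b_{k+1})+\scal{w_k}{v_{k+1}}=D_{k+1}-\|v_{k+1}\|^2,\\
D_{k+1}&\leq E(b_k)+\scal{w_{k+1}}{v_k}=D_k+\scal{v_{k+1}}{v_k}.
\end{align*}
This proves the first claim, which implies that $(\|v_k\|)$ is nonincreasing. Next,
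\[
nD_n-\sum_{k=1}^nD_k=\sum_{k=2}^n(k-1)(D_k-D_{k-1})\geq\sum_{k=1}^n(k-1)\|v_k\|^2,
\]
while $\sum_{k=1}^n\scal{w_k}{v_k}=\thalb\|w_n\|^2+\thalb\sum_{k=1}^n\|v_k\|^2$. Therefore
\[
\sum_{k=1}^nE(b_k)+\thalb\|w_n\|^2+\sum_{k=1}^n(k-\thalb)\|v_k\|^2\leq nD_n.
\]
The last sum is at least $\thalb n^2\|v_n\|^2$, and $D_n\leq E(x)+\scal{w_n}{x}$ by \eqref{e:lag}.
\end{proof}

\section{Line and box: main results}\label{s:box}

In this section,
\begin{equation}
\boxed{X=L^2(\Omega,\mu)\quad\text{and}\quad B=\{x\in X\mid l\leq x\leq h\},}
\end{equation}
where $l$ and $h$ are measurable and may take infinite values. Relations between functions are understood almost everywhere. Boxes in $\RR^d$ and in $\ell^2$ are special cases.

Since $0\in B$, we have $l\leq0\leq h$. After reflecting coordinates, we may assume that $e\geq0$. Where $e=0$, the vectors $a_n$, $b_n$, $q_n$, $c_n$ vanish for $n\geq 1$, so we discard that part of $\Omega$. Thus
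\begin{equation}
\boxed{e>0,\qquad \tau:=h/e,\qquad d\nu:=e^2\,d\mu,}
\end{equation}
and $\nu$ is a probability measure. Let $\Theta\subseteq[0,+\infty]$ be the essential range of $\tau$; we call its elements \emph{thresholds}. In $\RR^d$, the finite thresholds are the values $s\geq0$ at which a coordinate of $se$ reaches its upper bound. For $s\geq0$,
\[
P_B(se)=\min\{s,\tau\}\,e\qquad\text{and}\qquad\Delta(s)=\int(s-\tau)_+\,d\nu .
\]
By Lemma~\ref{l:T}, $0\in\Theta$ and $\Theta\neq\{0\}$. Set
\[
\tau_*:=\inf(\Theta\smallsetminus\{0\}),\qquad\tau^*:=\max\Theta,\qquad m_n:=\frac{t_0+\dots+t_{n-1}}{n},
\]
so that $\bar a_n=m_ne$. We also use the functions $\beta_n:=b_n/e$ and $r_n:=q_n/e$. By induction, $t_n\geq0$ and $r_n\geq0$, the lower bound $l$ plays no role, and \eqref{e:dyk} becomes
\begin{equation}\label{e:rec}
\beta_n=\min\{\tau,\,t_{n-1}+r_{n-1}\},\qquad r_n=(t_{n-1}+r_{n-1}-\tau)_+,\qquad t_n=\int\beta_n\,d\nu.
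\end{equation}

\begin{lemma}\label{l:box}
For every $n\geq1$, we have $\beta_{n+1}\leq\beta_n$, $t_n\leq t_{n-1}$, and $r_n=n(m_n-\tau)_+$.
\end{lemma}
\begin{proof}
We have $t_1=T(R)<t_0$. Assume that $t_n\leq t_{n-1}$. Where $r_n>0$, we have $\beta_n=\tau\geq\beta_{n+1}$. Where $r_n=0$, we have $\beta_{n+1}\leq t_n\leq t_{n-1}+r_{n-1}=\beta_n$. Hence $\beta_{n+1}\leq\beta_n$ and $t_{n+1}\leq t_n$. This proves the first two claims, and they imply that $t_n\leq m_{n+1}\leq m_n$.

The formula for $r_n$ holds for $n=1$; assume it for some $n$. Where $\tau<m_n$,
\[
r_{n+1}=(t_n+nm_n-n\tau-\tau)_+=(n+1)(m_{n+1}-\tau)_+ .
\]
Where $\tau\geq m_n$, both $r_{n+1}=(t_n-\tau)_+$ and $(m_{n+1}-\tau)_+$ vanish.
\end{proof}

\subsection*{Dykstra's algorithm and Halpern's iteration}

For a linear operator, it is classical that Halpern's iteration produces the means of the powers of the operator; see \cite{Wittmann}. For the nonlinear operator $P_AP_B$ at hand, it produces the means of Dykstra's iterates.

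\begin{theorem}{\rm\bf (the means are Halpern's iterates)}\label{t:halpern}
For every $n\geq1$,
\begin{equation}\label{e:halpern}
\bar b_n=P_B\bar a_n,\qquad\bar a_{n+1}=\frac1{n+1}\,a_1+\frac n{n+1}\,P_AP_B\bar a_n,\qquad t_n=R-n\Delta(m_n).
\end{equation}
Moreover, MAP is never slower, in any coordinate:
\begin{equation}\label{e:never}
0\leq c_{2n}\leq b_n\qquad\text{and}\qquad 0<s_n\leq t_n.
\end{equation}
In particular, neither method terminates.
\end{theorem}
\begin{proof}
Lemma~\ref{l:box} says that $q_n=n(\bar a_n-P_B\bar a_n)$. Comparing with \eqref{e:q}, we obtain the first identity and, after taking the inner product with $e$, the third. The second follows from $a_2+\dots+a_{n+1}=nP_A\bar b_n$.

If $s_{n-1}\leq t_{n-1}$, then $c_{2n}=\min\{\tau,s_{n-1}\}e\leq b_n$ by \eqref{e:rec}, and hence $s_n\leq t_n$. So \eqref{e:never} follows by induction and Lemma~\ref{l:T}.
\end{proof}

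\subsection*{When Dykstra's algorithm performs MAP steps}

For $0<\sigma<R$, let $N(\sigma)$ be the first $n$ with $m_n\leq\sigma$. By Lemma~\ref{l:box}, this is the step at which the correction of a coordinate with threshold $\sigma$ vanishes, and that correction never returns.

\begin{theorem}{\rm\bf (Dykstra versus MAP)}\label{t:tri}
For $0<\sigma<R$,
\begin{equation}\label{e:N}
\frac{R-\sigma}{\Delta(\sigma)}\leq N(\sigma)\leq\Big\lceil\frac R{\Delta(\sigma)}\Big\rceil .
\end{equation}
For $n\geq1$, we have $b_{n+1}=P_Ba_{n+1}$ if and only if $\left]t_n,m_n\right[$ contains no threshold. Furthermore:
\begin{enumerate}
\item If $\tau_*\geq R$, then the main sequences of Dykstra's algorithm coincide with the MAP sequence.
\item If $0<\tau_*<R$, then $N(\tau_*)$ is the last $n$ with $b_n\neq P_Ba_n$. For $n>N(\tau_*)$ we have $t_n=(1-\kappa)t_{n-1}$, where $\kappa:=\nu\{\tau=0\}>0$.
\item If $\tau_*=0$, which requires $\dim X=\infty$, then $b_n\neq P_Ba_n$ for infinitely many $n$.
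\end{enumerate}
\end{theorem}
\begin{proof}
From \eqref{e:halpern} and $0\leq t_n\leq m_n$ we get $R-m_n\leq n\Delta(m_n)\leq R$. If $n\geq R/\Delta(\sigma)$, then $\Delta(m_n)\leq\Delta(\sigma)$, and so $m_n\leq\sigma$. Conversely, if $m_n\leq\sigma$, then $R-\sigma\leq n\Delta(\sigma)$. This proves \eqref{e:N}.

The functions $b_{n+1}=\min\{\tau,t_n+r_n\}e$ and $P_Ba_{n+1}=\min\{\tau,t_n\}e$ differ exactly where $t_n<\tau$ and $r_n>0$, that is, where $t_n<\tau<m_n$. This proves the criterion. Since $\left]t_n,m_n\right[\subseteq\left]0,R\right[$, it gives (i).

Now let $\sigma\in\Theta\cap\left]0,R\right[$ and $N:=N(\sigma)$. Then $N\geq2$, $m_{N-1}>\sigma$, and $t_{N-1}=Nm_N-(N-1)m_{N-1}<\sigma$. So $b_N\neq P_Ba_N$. Because all $m_n$ are positive, $N(\sigma)\to\infty$ as $\sigma\downarrow0$, and (iii) follows.

In case (ii), $\tau_*\in\Theta$, so the above applies to $\sigma=\tau_*$. For $n>N(\tau_*)$, the interval $\left]t_{n-1},m_{n-1}\right[\subseteq\left]0,\tau_*\right[$ contains no threshold, and thus $b_n=P_Ba_n$. Finally, $\Delta(s)=\kappa s$ on $[0,\tau_*]$.
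\end{proof}

\subsection*{When Dykstra's algorithm stalls}

\begin{theorem}{\rm\bf (stalling)}\label{t:stall}
Suppose that $\tau^*\leq R$, and set
\begin{equation}\label{e:stall}
n:=1+\bigg\lfloor\frac{R-\tau^*}{\tau^*-\scal he}\bigg\rfloor .
\end{equation}
Then $b_1=\dots=b_n$ is the corner $h$, and $b_k\neq b_{k-1}$ for every $k>n$. If instead $\tau^*>R$, then $b_k\neq b_{k-1}$ for every $k\geq2$.
\end{theorem}
\begin{proof}
By \eqref{e:rec}, $b_1=h$ if and only if $\tau^*\leq R$. In that case $\scal he=\int\tau\,d\nu<\tau^*$, since $0\in\Theta\neq\{0\}$. If $k\geq2$ and $b_1=\dots=b_{k-1}=h$, then \eqref{e:q} gives $t_{k-1}+r_{k-1}=R+(k-1)(\scal he-\tau)$. Hence
\[
b_k=h\quad\Leftrightarrow\quad R+(k-1)\scal he\geq k\tau^*\quad\Leftrightarrow\quad k\leq n.
\]
As $(b_k)$ is pointwise nonincreasing, it never returns to $h$, and it never reaches $h$ if $b_1\ne h$.

It remains to exclude $b_k=b_{k-1}\neq h$, where $k\geq2$. Take the least such $k$. On a set of positive measure we have $\beta_k=\beta_{k-1}<\tau$. There $r_{k-1}=0$, and so
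\[
t_{k-1}=\beta_k=\beta_{k-1}=t_{k-2}+r_{k-2}\geq t_{k-2}.
\]
Thus $t_{k-1}=t_{k-2}$. For $k=2$ this contradicts $t_1<t_0$. For $k\geq3$, the functions $\beta_{k-1}\leq\beta_{k-2}$ have the same integral, so $b_{k-1}=b_{k-2}$. This contradicts the choice of $k$.
\end{proof}

\begin{remark}\rm
We add two comments.
\begin{enumerate}
\item In \cite{BBHK}, the set is $[-1,1]^2$, the limit is $(u^{(1)},1)$, and the line has the unit normal $(v^{(1)},v^{(2)})$, with positive entries. The thresholds are $0$ and $\tau_*=\tau^*=(u^{(1)}+1)/v^{(2)}$. Moreover, $\tau^*-\scal he=\tau^*(v^{(1)})^2$ and $R-\tau^*=(-1-a_1^{(1)})/v^{(2)}$. So \eqref{e:stall} reduces to the stalling formula of \cite[Theorem~4.5]{BBHK}.
\item In higher dimensions there are also plateaus on which no two consecutive iterates are equal. Let $X=\RR^d$ and let $0<\sigma<\sigma'<R$ be consecutive thresholds. On $[\sigma,\sigma']$ we have $\Delta(s)=\kappa'(s-\zeta)$, where $\kappa':=\nu\{\tau\leq\sigma\}$ and $\zeta>0$ is the $\nu$-mean of $\tau$ on $\{\tau\le\sigma\}$. By \eqref{e:halpern},
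\[
t_n-\zeta=(1-\kappa')(t_{n-1}-\zeta)\qquad\text{for } N(\sigma')<n<N(\sigma).
\]
The algorithm thus converges linearly towards the false limit $\zeta e$. By \eqref{e:N}, it does so for $R/\Delta(\sigma)-R/\Delta(\sigma')+O(1)$ steps as $R\to+\infty$.
\end{enumerate}
\end{remark}

\section{Line and convex set: main results}\label{s:main}

We return to the general setting of Section~\ref{s:aux}. Example~\ref{ex:R3} shows that \eqref{e:never} can now fail, and that no positive lower bound for the individual errors $|t_n|$ can hold. The right quantity to bound from below is $\bar t_n$.

\subsection*{The speed of Dykstra's algorithm}

The next result is in the spirit of the classical comparisons between a nonlinear semigroup and its resolvent; see \cite{Brezis}. It needs no constraint qualification and no regularity of $B$.

\begin{theorem}{\rm\bf (two-sided estimate)}\label{t:main}
Let $\pi_n$ be given by \eqref{e:pi}. Then, for every $n\geq1$,
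\begin{equation}\label{e:main}
\thalb\pi_n\leq\bar t_n\leq4\pi_n,\qquad|t_n|\leq4\pi_n,\qquad d_A(b_n)\leq\sqrt2\,d_A(x_n).
\end{equation}
\end{theorem}
\begin{proof}
Abbreviate $\pi:=\pi_n$, $u:=u_n$, and $w:=w_n$. With $x=x_n$, \eqref{e:energy} reads
\begin{equation}\label{e:star}
\sum_{k=1}^nE(b_k)+\thalb\|w\|^2+\thalb n^2\|v_n\|^2\leq nE(x_n)+n\scal wu .
\end{equation}
Since $n\scal wu-\thalb\|w\|^2\leq\thalb n^2\|u\|^2$, the convexity of $E$ and \eqref{e:un} yield
\[
(R-\bar t_n)^2\leq\frac2n\sum_{k=1}^nE(b_k)\leq(R-\pi)^2+n\|u\|^2\leq R(R-\pi)\leq(R-\thalb\pi)^2 .
\]
Hence $\bar t_n\geq\thalb\pi$.

Next, \eqref{e:lag} for the pair $(x_n,nu)$ gives $E(x_n)+n\|u\|^2\leq E(b_k)+n\scal u{v_k}$. Sum over $k=1,\dots,n$ and insert the result in \eqref{e:star}. We obtain $\thalb\|w\|^2+\thalb n^2\|v_n\|^2+n^2\|u\|^2\leq2n\scal wu$, that is,
\begin{equation}\label{e:ball}
\|w-2nu\|^2+n^2\|v_n\|^2\leq2n^2\|u\|^2 .
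\end{equation}
In particular, $\|v_n\|\leq\sqrt2\|u\|$, which is the last claim in \eqref{e:main}, and $\|w/n\|\leq4\|u\|$.

Let $te+v\in B$, where $v\in V$ and $\|v\|\leq4\|u\|$. By \eqref{e:xn} and \eqref{e:un},
\[
(R-\pi)(t-\pi)\leq n\scal u{v-u}\leq3n\|u\|^2\leq3\pi(R-\pi),
\]
so $t\leq4\pi$. Applied to $b_n$ and to $\bar b_n=\bar t_ne+w/n$, this shows that $t_n\leq4\pi$ and $\bar t_n\leq4\pi$.

Finally, \eqref{e:ball} implies that $\|w-2nu\|\,\|v_n\|\leq n\|u\|^2$. Testing \eqref{e:q} against $0\in B$, we get
\[
Rt_n\geq t_n(R-t_n)\geq\scal w{v_n}=\scal{w-2nu}{v_n}+2n\scal u{v_n}\geq-(1+2\sqrt2)\,n\|u\|^2\geq-4\pi R .
\]
Thus $t_n\geq-4\pi$.
\end{proof}

\begin{example}{\rm\bf (the constant $\thalb$ is optimal)}
Suppose that $X=\RR^2$, $A=\RR\times\{0\}$, $z=(1,0)$, and $B=\{(t,v)\mid0\leq v\leq1,\ t\leq-v\ln v\}$, with $0\ln0:=0$. Then $\bar t_n/\pi_n\to\thalb$.
\end{example}
\begin{proof}
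Here $z^*=0$, $R=1$, and $N_B(0)=\{0\}\times\RR_-$. We identify $V$ with $\RR$. The normals in \eqref{e:q} and \eqref{e:xn} have positive first coordinates. So $b_n$ and $x_n$ are nonzero points of the curve $t=-v\ln v$, and both tend to $0$. For $0<v<1$, the normals to $B$ along this curve are the nonnegative multiples of $(1,1+\ln v)$. Hence, for large $n$,
\[
w_n=(1-t_n)\Big(\ln\frac1{v_n}-1\Big)\qquad\text{and}\qquad nu_n=(1-\pi_n)\Big(\ln\frac1{u_n}-1\Big).
\]
The second relation gives $nu_n\sim\ln(1/u_n)\sim\ln n$, so that $n\pi_n\sim(\ln n)^2$. The first gives $w_n\to+\infty$ and $t_n\sim v_nw_n$. As $\sum_{k\le n} v_k^2\leq w_n$, it follows that
\[
n\bar t_n\sim\sum_{k=1}^nv_kw_k=\thalb w_n^2+\thalb\sum_{k=1}^nv_k^2\sim\thalb w_n^2 .
\]
The first relation also gives $\exp(w_n)-\exp(w_{n-1})\leq v_n\exp(w_n)\leq1$ for large $n$. Thus $w_n\leq\ln n+O(1)$ and $\limsup\bar t_n/\pi_n\leq\thalb$. Theorem~\ref{t:main} supplies the opposite inequality.
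\end{proof}

\subsection*{When MAP is never slower}

\begin{corollary}{\rm\bf (MAP is never slower on average)}\label{c:avg}
For every $n\geq1$, we have $s_n\leq2\bar t_n$ and
\[
\sum_{k=1}^n\|c_{2k+1}-z^*\|\leq4\sum_{k=1}^n\|a_{k+1}-z^*\| .
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{l:MAP} and Theorem~\ref{t:main}, $s_n\leq\pi_n\leq2\bar t_n$ and $\bar s_n\leq2\pi_n\leq4\bar t_n$.
\end{proof}

In the sublinear regime, the rate of each method determines that of the other, and MAP has the strictly better exponent.

\begin{corollary}{\rm\bf (equivalence of rates)}\label{c:rates}
Let $0<\alpha<1$. Then
\[
\|a_n-z^*\|=O(n^{-\alpha})\quad\Leftrightarrow\quad\|c_n-z^*\|=O\big(n^{-\alpha/(1-\alpha)}\big).
\]
\end{corollary}
\begin{proof}
Put $p:=\alpha/(1-\alpha)$, so that $1/\alpha=1+1/p$.

``$\Rightarrow$'': We have $\pi_n\leq2\bar t_n=O(n^{-\alpha})$, and hence $\rho_n\leq Kn^{-\alpha}$ for some $K>0$. Given $0<s\leq R$, take $n:=\lceil(K/s)^{1/\alpha}\rceil$. By \eqref{e:rho},
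\[
\Delta(s)\geq\Delta(\rho_n)\geq\Delta(R)/n\geq\gamma s^{1/\alpha},
\]
where $\gamma>0$ does not depend on $s$. The convexity of $s\mapsto s^{-1/p}$ now gives
\[
s_{k+1}^{-1/p}\geq s_k^{-1/p}+\tfrac1p\,s_k^{-1/\alpha}\Delta(s_k)\geq s_k^{-1/p}+\gamma/p .
\]
Thus $s_k=O(k^{-p})$. Recall also that $\|c_{2k}\|\leq s_{k-1}$.

``$\Leftarrow$'': Lemma~\ref{l:MAP}(iii) with $k=\lceil n^{1-\alpha}\rceil$ gives $\pi_n=O(n^{-\alpha})$, and $|t_n|\leq4\pi_n$.
\end{proof}

In the plane, neither averaging nor a constant is needed. In view of Example~\ref{ex:R3}, the restriction on the dimension cannot be relaxed.

\begin{theorem}{\rm\bf (planar sets)}\label{t:plane}
Suppose that $\dim X=2$. Then $s_n\leq t_n$ and $\|c_{2n}\|\leq\|b_n\|$ for every $n\geq1$.
\end{theorem}
\begin{proof}
Choose coordinates with $e=(1,0)$, so that $b_n=(t_n,v_n)$. Since $t_1>0$, \eqref{e:stand} shows that $v_1\neq0$; say $v_1>0$. Lemma~\ref{l:energy} gives $v_n\geq0$, and thus $w_n>0$, for all $n$. Testing \eqref{e:q} against $0$ gives $t_n(R-t_n)\geq w_nv_n\geq0$, so $t_n\geq0$.

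No point $(t,v)\in B$ has $t\geq0$ and $v<0$, for the segment joining it to $b_1$ would contradict \eqref{e:stand}. Hence
\[
f(t):=\min\{v\mid(t,v)\in B\}
\]
is well defined on the interval $I$ of nonnegative abscissas of points of $B$. It is convex and nonnegative with $f(0)=0$, and therefore nondecreasing. A point of $B$ with abscissa in $I$ lies on the graph of $f$ if it has a normal with negative second coordinate. This applies to $b_n$, by \eqref{e:q}. It also applies to $P_B(se)$ for $s>0$, since this point has positive abscissa and thus positive ordinate.

We claim that $t_n\geq T(t_{n-1})$. For $n=1$ equality holds. Suppose that $n\geq2$ and $t_n<\sigma:=T(t_{n-1})$. Then $t_{n-1}>0$, $c:=P_Ba_n=(\sigma,f(\sigma))$, and $t_n<\sigma<t_{n-1}$. The function $t\mapsto\scal{q_{n-1}}{(t,f(t))}$ is concave on $I$ and maximal at $t_{n-1}$. So it is nondecreasing on $[0,t_{n-1}]$, which gives $\scal{q_{n-1}}{c-b_n}\geq0$. Also $\scal{a_n-c}{c-b_n}\geq0$, because $c=P_Ba_n$. Therefore
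\[
0\geq\scal{q_n}{c-b_n}=\scal{q_{n-1}}{c-b_n}+\scal{a_n-c}{c-b_n}+\|c-b_n\|^2>0,
\]
a contradiction.

The claim and the monotonicity of $T$ give $s_n\leq t_n$ by induction. Finally, $c_{2n}=(s_n,f(s_n))$ and $b_n=(t_n,f(t_n))$.
\end{proof}

\subsection*{When the starting point is far away}

An exact stall requires a corner. The delay it causes, however, is present for every bounded set.

\begin{corollary}{\rm\bf (long delays are universal)}\label{c:delay}
Suppose that $B$ is bounded. Keep $B$ and $e$ as in \eqref{e:stand}, take $z=Re$, and let $R\to+\infty$. Set $M:=\sup_{x\in B}\scal xe$ and fix $0<\varepsilon<M/2$. Then the number of indices $n$ with $s_n>\varepsilon$ stays bounded, while the number of indices $n$ with $|t_n|>\varepsilon$ lies between two positive multiples of $R$.
\end{corollary}
\begin{proof}
The function $T$ does not depend on $R$, and $s_n\leq T^{n-1}(M)\to0$. This settles MAP.

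If $n\geq R/\Delta(\varepsilon/4)$, then $\rho_n\leq\varepsilon/4$ by \eqref{e:rho}, and so $|t_n|\leq4\pi_n\leq\varepsilon$.

For the lower bound, let $x\in B$, $s>0$, and $c:=P_B(se)$. Then $s\scal e{x-c}\leq\scal c{x-c}$, and the right side is bounded. Hence $T(s)\to M$ as $s\to+\infty$, and we can fix $\sigma>0$ with $\eta:=\thalb T(\sigma)-\varepsilon>0$. For large $R$, put $n:=\lfloor(R-M)/\Delta(\sigma)\rfloor$. As $\pi_n\leq M$, \eqref{e:rho} gives $\rho_n\geq\sigma$. Therefore $\bar t_n\geq\thalb T(\sigma)=\varepsilon+\eta$. Since $t_k\leq M$ for $k\geq1$, at least $n\eta/M$ of the numbers $t_1,\dots,t_n$ exceed $\varepsilon$.
\end{proof}

\section{Conclusion}\label{s:conc}

Section~\ref{s:box} answers (Q2) for a line and a box in every dimension. For (Q3), the answer depends on the sets as follows.
\begin{center}
\begin{tabular}{lll}
$A$ & $B$ & MAP compared with Dykstra's algorithm\\\hline
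line & box, or planar convex set & never slower (Theorems~\ref{t:halpern} and \ref{t:plane})\\
line & polytope in $\RR^3$ & can be slower (Example~\ref{ex:R3})\\
line & closed convex set & accumulated error at most $4$ times as large\\
 & & (Corollary~\ref{c:avg})\\
plane & closed convex set in $\RR^5$ & can be arbitrarily slower (Theorem~\ref{t:slow})
\end{tabular}
\end{center}

We have not resolved the following problems.
\begin{itemize}
\item What are the best constants in Corollary~\ref{c:avg} and in the upper bounds of Theorem~\ref{t:main}?
\item Is there a counterpart of Section~\ref{s:box} for affine sets of higher dimension? The control problem of \cite{BBK}, which is mentioned in connection with (Q2), involves an affine set of codimension two and is not covered here.
\item Does (Q3) have a positive answer for two arbitrary closed convex subsets of $\RR^2$?
\end{itemize}

\end{document}
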